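\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\step}[1]{\medskip\noindent{\it #1.}\ }
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\bf Every Pattern of Rotational Symmetry Breaking Occurs\\ in Real Single-Trace Multi-Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study integrals over $D\ge2$ Hermitian $N\times N$ matrices whose action is the trace of a self-adjoint, confining, $O(D)$-invariant polynomial. For every closed subgroup $H$ of $O(D)$ we construct an open set of such polynomials, of a degree depending on $H$, for which the large $N$ limit exists and the unbroken group is exactly $H$. The anisotropy of these models is small. A second construction, in which we do not identify the unbroken group, brings the eigenvalues of $T_{\mu\nu}=\Tr(X_\mu X_\nu)/N$ arbitrarily close to any prescribed non-negative values. No confining polynomial makes one of them vanish.
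\end{abstract}

\section{Introduction}

Integrals over Hermitian matrices $X_1,\dots,X_D$ often have an $O(D)$ symmetry which rotates the matrices into one another. In the IKKT model \cite{IKKT} the matrices are coordinates, and the breaking of this symmetry at large $N$ has been proposed as the origin of four-dimensional space-time \cite{AIKKT}. The usual order parameter is $T_{\mu\nu}=\Tr(X_\mu X_\nu)/N$, and the most studied mechanism is the phase of the fermion determinant \cite{NV,N}. The evidence is that the symmetry survives when the fermions \cite{HNT}, or just the phase \cite{AAN}, are removed.

Vernizzi and Wheater \cite{VW} asked whether a real action can also break it. They multiplied a Gaussian weight by powers of the elementary symmetric functions of $T$, and found one pattern of breaking, a collapse of $T$ to rank one. It occurs on a half-line in the boundary of the region of convergence, where a singular weight cancels the Jacobian of $X\mapsto T$. Their action is neither polynomial nor a single trace. They closed by suggesting that single-trace terms of fourth or higher order would change the picture, but would be much harder to treat.

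The single-trace condition is a real obstacle. With products of traces one can write down a Landau potential, and even a single matrix can then break its reflection symmetry \cite{DG}. A single trace, however, takes the same value on $X\oplus X$ and on $X\oplus gX$ for every $g\in O(D)$, so nothing in the classical action aligns different blocks. For $D=1$ the symmetry is never broken, because the equilibrium measure is unique \cite{BG}.

Solutions of single-trace loop equations which break discrete symmetries are known \cite{BDJT,KZ}, but they need not dominate the integral. For unitary matrices, one-loop and numerical arguments show that the Eguchi--Kawai model breaks its centre symmetry \cite{BHN}. The rigorous theory of Hermitian multi-matrix models mostly concerns a unique limit: for small couplings \cite{GM1}, for convex potentials \cite{GS}, for generic multi-trace potentials along an ultrafilter \cite{JLS}, and for certain models at low temperature \cite{GM2}. Biane and Dabrowski \cite{BD} showed that any extremal law can be approximately singled out by a single-trace polynomial, but their polynomial has no prescribed symmetry. None of these works determines which groups can remain unbroken.

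Here we show that there is no restriction at all. For $D\ge2$, every closed subgroup of $O(D)$ is the exact unbroken group of a real single-trace polynomial action. Examples are $O(4)\times O(6)\subset O(10)$, $G_2\subset O(7)$, the icosahedral group, and the trivial group. The actions grow in every direction, and the couplings range over an open set.

The construction replaces a trace by an average of unitary conjugates, as in Dixmier's averaging theorem \cite{Dix}, with unitaries built from the matrices $X_\mu$ themselves. Since random matrices are quantum expanders \cite{Has}, a single trace can then imitate a Landau potential on typical configurations. The main point is that the imitation extends to second derivatives. This allows the Langevin coupling method of \cite{GS} to be used after the flat directions of the order parameter have been fixed, and it determines the unbroken group exactly.

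Section \ref{model} defines the model, establishes its convergence and finds its large $N$ limit. Section \ref{gen} treats large anisotropies and gives a lower bound which excludes an exact collapse. Section \ref{disc} discusses the results. The estimates on the averaging map are proved in the Appendix.

\section{The model}\label{model}

Write $\tau=N^{-1}\Tr$. For a matrix $B$, let $\|B\|$ be the operator norm and $\|B\|_p=(\tau|B|^p)^{1/p}$. For $D$-tuples of Hermitian matrices put
\[
\Sigma=\sum_\mu X_\mu^2,\qquad \|X\|=\|\Sigma\|^{1/2},\qquad \|X\|_2^2=\tau\Sigma .
\]
Gradients refer to the Euclidean norm $\|X\|_2$. For a self-adjoint non-commutative polynomial $V$, independent of $N$, the model is
\begin{equation}
d\PP_V={\cal Z}^{-1}e^{-N\Tr V(X)}\prod_\mu dX_\mu .
\end{equation}
We call $V$ \emph{confining} if it has even degree $n\ge2$ and $\tau V\ge c\,\tau\Sigma^{n/2}-C$ for all $N$ and $X$, with $c>0$. Let ${\cal V}_n$ be the finite-dimensional space of self-adjoint $O(D)$-invariant polynomials of degree at most $n$.

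A configuration $X$ defines a linear functional $\omega_X(P)=\tau P(X)$ on polynomials. Such functionals, and their pointwise limits, are called \emph{laws}. The group acts on laws by $(g\omega)(P)=\omega(P\circ g)$.

\begin{theorem}\label{T1}
Let $D\ge2$ and let $H$ be a closed subgroup of $O(D)$. For some $n$ there is a non-empty open subset of ${\cal V}_n$ in which every $V$ is confining and admits a law $\omega$ with the following properties.
\begin{enumerate}
\item[(i)] The stabilizer of $\omega$ in $O(D)$ is exactly $H$.
\item[(ii)] Under $\PP_V$, as $N\to\infty$, $\omega_X$ converges in distribution to $g\omega$, with $g$ Haar distributed on $O(D)$.
\item[(iii)] There are self-adjoint polynomials $J$ of degree at most $n$ with $(g\omega)(J)<\omega(J)$ for all $g\notin H$. For each of them, and every polynomial $P$,
\[
\lim_{h\to0^+}\limsup_{N\to\infty}\big|\langle\tau P\rangle_{V-hJ}-\omega(P)\big|=0 .
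\]
\end{enumerate}
\end{theorem}

The rest of this section proves the theorem. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$, all else being fixed. We write $\PP_0$ for the Gaussian measure with $V=\Sigma/2$, and $G$ for a sample of it. Let $s$ be a standard free semicircular $D$-tuple. For every polynomial $P$,
\begin{equation}\label{HT}
\tau P(G)\to\tau P(s),\qquad \|P(G)\|\to\|P(s)\|
\end{equation}
in probability, by the theorems of Voiculescu \cite{Voi1} and of Haagerup and Thorbj\o rnsen \cite{HT}. We fix the radii $L=16\sqrt D$ and $R=5L$, and the ball $\cB=\{\|X\|\le4L\}$.

\step{The order parameter}
Let ${\cal C}_\ell$ be the real space of self-adjoint polynomials of degree at most $\ell$ which have no constant term and are invariant under cyclic rotation of words. Choose a basis $P_1,\dots,P_p$, orthonormal for an $O(D)$-invariant scalar product, and set
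\[
Q_a=P_a-\tau P_a(s),\qquad q_a(X)=\tau Q_a(X).
\]
Then $Q(gX)=\rho(g)Q(X)$ for an orthogonal representation $\rho$ on $\mathbb R^p$.

We claim that for large $\ell$ some $m_0\in\mathbb R^p$ has stabilizer exactly $H$. This is a version, for traces, of Mostow's theorem on isotropy groups \cite{Mos}. In terms of the matrix units of $\mathbb C^{D+1}$, let
\[
\Gamma_j=j\,(E_{0j}+E_{j0}+E_{jj}-E_{00}),\qquad j=1,\dots,D .
\]
At every point $X=g\Gamma$ we have $\Sigma=2\,{\rm diag}(\sum_jj^2,1,4,\dots,D^2)$. These eigenvalues are distinct because $D\ge2$, so each $E_{jj}$ is a fixed polynomial $e_j$ in $\Sigma$. For $j\ge1$ one finds
\[
j^{-3}\sum_\nu e_0X_\nu e_jX_\mu e_jX_\nu e_0=g_{\mu j}E_{00}\qquad\text{at }X=g\Gamma .
\]
Taking products, we see that every polynomial function of $g$ has the form $\tau P(g\Gamma)$. Polynomial functions separate measures on $O(D)$. Hence the functional $\omega_H=\int_H\omega_{g\Gamma}\,dg$ has stabilizer exactly $H$.

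The stabilizers of its restrictions to degree at most $\ell$ are closed subgroups decreasing to $H$. Such a chain in a compact Lie group is eventually constant. We fix a large $\ell$ and take $m_0=(\omega_H(P_a))_a$.

\step{The Landau potential}
Let $\Delta(m)$ be the distance from $m\in\mathbb R^p$ to the orbit of $m_0$. Choose $r>0$ so that, where $\Delta<3r$, the nearest point of the orbit is unique and $\Delta^2$ is smooth. Let $f=\chi(\Delta^2)$, where $\chi$ is smooth, concave and non-decreasing, with $\chi(u)=u$ for $u\le r^2$ and $\chi$ constant for $u\ge4r^2$. Then
\[
f(m)=\int e^{i\zeta\cdot m}\,d\hat f(\zeta),
\]
where $\hat f$ is a point mass at the origin plus a Schwartz density. Both $f$ and $\hat f$ are $O(D)$-invariant.

Let $\psi$ be a smooth convex function with bounded gradient, radial about $m_0$, and equal to $|m-m_0|^2$ for $|m-m_0|\le2r$. It is $H$-invariant, and
\begin{equation}\label{slice}
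\psi\ge f,\quad\text{with equality at some point of every orbit contained in }\{\Delta\le r\}.
\end{equation}
For the equality, rotate $m$ until its nearest point on the orbit of $m_0$ is $m_0$ itself.

The depth of the potential will be set by the cost of moving $q$ to $\eps m_0$. Write $G=G'+G''$ with independent Gaussian summands of half the variance, and correspondingly $s=s'+s''$. For a tuple $\xi$ of self-adjoint polynomials,
\begin{equation}\label{shift}
\lim_{N\to\infty}q_a\big(G+\eps\,\xi(G')\big)=\eps\sum_\mu\tau\big[\nabla_\mu P_a(s)\,\xi_\mu(s')\big]+O(\eps^2),
\end{equation}
where $\nabla_\mu P$ is the cyclic derivative.

The coefficient of $\eps$ can be any vector of $\mathbb R^p$. Otherwise there would be a non-zero $P\in{\cal C}_\ell$ with every $\nabla_\mu P(s)$ orthogonal to all polynomials in $s'$. By the free Wick rule, the conditional expectation of $\nabla_\mu P(s'+s'')$ given $s'$ is a polynomial in $s'$ with the same leading part as $\nabla_\mu P$. This is non-zero for some $\mu$, since a cyclically invariant homogeneous polynomial of degree $j$ satisfies $\sum_\mu X_\mu\nabla_\mu P=jP$. But no non-zero polynomial vanishes on a semicircular family.

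We therefore fix $\xi$ so that the coefficient is $m_0$, and put
\begin{equation}\label{K}
C_0=\|\xi(s')\|_2^2+1,\qquad K=\frac{4(C_0+3)}{3r^2}.
\end{equation}

\step{The single-trace interaction}
Let $\sigma$ be the uniform probability measure on the sphere of radius $\kappa=1/(10R)$ in $\mathbb R^D$. Define the averaging map
\begin{equation}\label{Phi}
\Phi_X(B)=\int e^{i\theta\cdot X}B\,e^{-i\theta\cdot X}\,d\sigma(\theta).
\end{equation}
It satisfies $\Phi_{gX}=\Phi_X$. For a large integer $k$ set $\delta=k^{-2}$, $\eps=k^{-4}$, and
\begin{equation}\label{W}
A_a(X)=\Phi_X^{2k}\big(Q_a(X)\big),\qquad W(X)=K\eps^2\int e^{i\zeta\cdot A(X)/\eps}\,d\hat f(\zeta).
\end{equation}
The function $W$ is self-adjoint and $O(D)$-invariant, and its definition contains no trace of the matrices.

Call a tuple $G$ \emph{regular} if $\|G\|\le L$, if $\|\Phi_G^kQ_a(G)\|\le1/k$ for all $a$, and if
\begin{equation}\label{gap}
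\sum_\mu\|[G_\mu,B]\|_2^2\ge\tfrac19\|B-\tau B\|_2^2\qquad\text{for all matrices }B .
\end{equation}
Let $\cG\subset\cB$ be the set of $X$ with $\|X-G\|\le\delta$ for some regular $G$. A dot will denote the derivative along $X+tY$ at $t=0$. The Appendix proves the following for all large $k$, with $C$ independent of $k$ and $N$.
\begin{enumerate}
\item The Gaussian tuple is regular w.h.p.
\item For $\|X\|\le5R$ one has $\|\nabla\tau W\|\le Ck\eps$.
\item On $\cG$, the error $E=\tau W-K\eps^2f(q/\eps)$ satisfies
\begin{equation}\label{E}
|E|\le C\eps^2/k,\qquad|\ddot E|\le C\|Y\|_2^2/k .
\end{equation}
\item One can replace $W$ by a self-adjoint invariant \emph{polynomial} for which properties 2 and 3 still hold.
\end{enumerate}
From now on $W$ is that polynomial. Our model is
\begin{equation}\label{V}
V_*=\tfrac12\Sigma+(\Sigma/R^2)^M+W,\qquad n=2M>\max(\deg W,\ell).
\end{equation}
By H\"older's inequality, a word of length $j\le n$ has normalized trace at most $(\tau\Sigma^M)^{j/n}$ in modulus. So $V_*$ and all nearby elements of ${\cal V}_n$ are confining.

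\step{Existence and the norm bound}
For a smooth real function $w(X)$, given for every $N$, let
\[
|w|_M=\sup_{N,X}\frac{\|\nabla w(X)\|}{\max(1,\|X\|/4R)^{2M-1}} .
\]
Consider the probability measure $\PP_S$ proportional to $e^{-N^2S}dX$, where
\begin{equation}\label{S}
S=\tfrac12\|X\|_2^2+\tau(\Sigma/R^2)^M+w,\qquad 4R\,|w|_M\le4^M .
\end{equation}
We show that it exists, and that
\begin{equation}\label{tail}
\PP_S(\|X\|\ge\varrho)\le e^{-N\varrho^2/32}
\end{equation}
for $\varrho\ge4R$. If $|w|_M\le1$, the same bound holds for all $\varrho\ge L$.

Take a $\frac12$-net of the unit sphere of $\mathbb C^N$ with at most $25^N$ points. For every $X$ it contains a vector $v$ such that $x=(X_\mu v)_\mu$ has length $|x|\ge\|X\|/2$. Fix $v$, and consider the $X$ for which this holds and $\|X\|\ge\varrho$. Let $\pi=1-vv^*$, $X^\circ=\pi X\pi$ and $X'=(X+X^\circ)/2$. Thus $X'$ is obtained by halving one row and column. We compare the three terms of $NS$ at $X$ and at $X'$.

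The quadratic term decreases by at least $\frac38|x|^2$. Next, by pinching and $\Sigma(X^\circ)\le\pi\Sigma(X)\pi$,
\[
\Tr\Sigma(X)^M\ge|x|^{2M}+\Tr\Sigma(X^\circ)^M .
\]
The function $\Tr\Sigma^M$ is convex, being a power of a Schatten norm of the column $(X_\mu)_\mu$. Hence the second term decreases by at least $\frac12(|x|/R)^{2M}$.

Finally, $|\sum_\mu\Tr B_\mu(X_\mu-X'_\mu)|\le\|B\|\,|x|$ for every Hermitian tuple $B$, and the norm along the segment from $X$ to $X'$ is at most $\|X\|\le 2|x|$. So $Nw$ changes by at most
\[
|w|_M\,|x|\max(1,|x|/2R)^{2M-1}.
\]
For $|x|\ge2R$ this is at most $\frac12(|x|/R)^{2M}$. For $8\le|x|\le2R$ and $|w|_M\le1$ it is at most $|x|^2/8$.

In both cases $N[S(X)-S(X')]\ge|x|^2/4\ge\varrho^2/16$. The linear map $X\mapsto X'$ has determinant $2^{-D(2N-1)}$. Changing variables and summing over $v$ bounds the probability by $(25\cdot4^D)^Ne^{-N\varrho^2/16}$, which gives (\ref{tail}). Strictly speaking, the argument is first applied to the measure restricted to a ball $\|X\|\le\Lambda$, which the map preserves. The bound is uniform in $\Lambda$, so it also proves integrability.

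\step{Choice of the couplings}
For $V\in{\cal V}_n$ write $\tau V$ in the form (\ref{S}), with remainder $w_V$. We also need the auxiliary $H$-invariant action
\begin{equation}\label{St}
\tilde S=\tau V+U,\qquad U=K\eps^2(\psi-f)(q/\eps)\ge0 .
\end{equation}
We choose first $k$ large, and then $M$ large with $4^M\ge4R$, so that the following hold for $V=V_*$ with room to spare:
\begin{align}
&|w_V|_M+|U|_M<\delta/4,\qquad \|\nabla\tau(\Sigma/R^2)^M\|\le\delta/4\ \text{ on }\cB,\label{a}\\
&\big|\tau V-\tfrac12\|X\|_2^2-K\eps^2f(q/\eps)\big|\le\eps^2\ \text{ on }\cG,\label{b}\\
&\ddot{\tilde S}\ge\tfrac12\|Y\|_2^2\ \text{ on }\cG.\label{c}
\end{align}

To see that this is possible, note that on $\cB$ the term $\tau(\Sigma/R^2)^M$ and its first two derivatives are $O(M^2(4/5)^{2M})$. The gradients of $\tau W$ and $U$ are $O(k^{-3})$ for $\|X\|\le5R$, and grow at most polynomially outside. This gives (\ref{a}), and (\ref{b}) follows from (\ref{E}). For (\ref{c}), write
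\[
\tau W+U=K\eps^2\psi(q/\eps)+E .
\]
By convexity of $\psi$, the second derivative of the first term is at least $-C\eps\|Y\|_2^2$, and (\ref{E}) controls the second term.

All these bounds are uniform in $N$ and persist in a neighbourhood of $V_*$ in ${\cal V}_n$. That neighbourhood is the open set of the theorem. We fix $V$ in it, and constants may now depend on $V$ and $k$.

\step{Typical configurations lie in $\cG$}
Let $S$ have the form (\ref{S}) with $|w|_M\le\delta/4$. Then $F=\nabla S-X$ satisfies $\|F\|\le\delta/2$ on $\cB$. Let $X_t$ and $G_t$ be stationary solutions of
\begin{equation}\label{L}
dX_t=-\nabla S(X_t)\,dt+\tfrac{\sqrt2}{N}\,d{\sf B}_t,\qquad dG_t=-G_t\,dt+\tfrac{\sqrt2}{N}\,d{\sf B}_t ,
\end{equation}
with the same Brownian motion, standard for $\|\cdot\|_2$. (A gradient diffusion on Euclidean space with a finite invariant measure does not explode.) Their distributions are $\PP_S$ and $\PP_0$.

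On any fixed time interval, $\sup_t\|G_t\|\le L$ w.h.p. Indeed $e^tG_t$ is a time-changed Brownian motion, so L\'evy's inequality bounds the probability of failure on $[0,1]$ by $2\PP_0(e\|G\|>L)\to0$. Also $\|X_0\|\le L$ w.h.p., by (\ref{tail}). The noise cancels in $X_t-G_t$, and as long as $X_t\in\cB$ we get
\begin{equation}\label{close}
\|X_t-G_t\|\le2Le^{-t}+\delta/2 .
\end{equation}
This keeps $\|X_t\|$ below $4L$, so (\ref{close}) holds w.h.p.\ on the whole interval. Its right side is at most $\delta$ for $t\ge t_1=\log(4L/\delta)$. Since $G_{t_1}$ is regular w.h.p.,
\begin{equation}\label{inG}
\PP_S(\cG)\to1 .
\end{equation}

\step{The order parameter lies near the chosen orbit}
By (\ref{shift}), for $k$ large the tuple $G+\eps\xi(G')$ lies w.h.p.\ in
\[
\cE_0=\cG\cap\{\Delta(q/\eps)\le r/2\}.
\]
Given $G'$, it is a translate of a Gaussian. So its distribution $\mu$ has relative entropy $I\le N^2\eps^2\,\mathbb E\|\xi(G')\|_2^2$ with respect to $\PP_0$. The standard inequality
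\begin{equation}\label{ent}
\mu(\cE_0)\log\frac1{\PP_0(\cE_0)}\le I+\log2
\end{equation}
gives $\PP_0(\cE_0)\ge e^{-C_0\eps^2N^2}$ for large $N$. Restricting the partition function to $\cE_0$, and using (\ref{b}) and (\ref{K}), we obtain
\begin{equation}\label{tube}
\PP_V\big(X\in\cG,\ \Delta(q/\eps)>r\big)\le\frac{e^{-\eps^2N^2(Kr^2-1)}}{e^{-\eps^2N^2(C_0+Kr^2/4+1)}}=e^{-\eps^2N^2}.
\end{equation}

\step{The auxiliary model has a single limit}
We show that there is a law $\omega$ such that, for every self-adjoint polynomial $P$ and every $\eta>0$,
\begin{equation}\label{conc}
\PP_{\tilde S}\big(X\in\cB,\ |\tau P-\omega(P)|>\eta\big)\le e^{-cN^2}
\end{equation}
for some $c>0$ and all large $N$.

Let $X^0_t$ solve the Langevin equation for $\tilde S$, started at $G_0$. The difference $Z_t=X_t^0-G_t$ satisfies
\[
Z_t=-\int_0^te^{u-t}F(G_u+Z_u)\,du,\qquad F=\nabla\tilde S-X .
\]
On the event $\sup_u\|G_u\|\le L$, the Picard iterates started from zero have norm at most $\delta/2$. They converge in $\|\cdot\|_2$ uniformly in $N$, because $F$ is Lipschitz on $\cB$ uniformly in $N$. Now $F$ is a polynomial whose coefficients are fixed continuous functions of finitely many traces. Moreover, the values of $G_u$ at finitely many times are linear combinations of independent Gaussian tuples. By (\ref{HT}), induction and bounded convergence, all mixed traces of the iterates and the $G_u$ converge in probability to constants. Hence $\tau P(X^0_t)$ converges in probability to a constant $\omega_t(P)$.

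Put ${\cal P}(X)=\tau P(\phi(X_1),\dots,\phi(X_D))$, where $\phi$ is real, smooth and compactly supported, with $\phi(x)=x$ for $|x|\le4L$. Then ${\cal P}=\tau P$ on $\cB$. The Fourier representation of $\phi$ shows that $\|\nabla{\cal P}\|$ is bounded uniformly in $N$ and $X$. For small real $h$, possibly zero, let $X_t$ be the stationary process (\ref{L}) for the action $\tilde S-h{\cal P}$. It obeys (\ref{close}).

If $t\ge t_1$ and $G_t$ is regular, the segment from $X_t$ to $X_t^0$ lies within $\delta$ of $G_t$, and so (\ref{c}) holds along it. At the remaining times we use $\|F\|\le\delta/2$. Thus $y=\|X_t-X_t^0\|_2$ satisfies, for $t\ge t_1$,
\[
\frac{dy}{dt}\le-\frac y2+C|h|+\delta\,{\bf 1}(G_t\text{ is not regular}).
\]
By Fubini's theorem, the integral of the last term over a fixed interval tends to zero in probability. Since $\tau P$ is uniformly Lipschitz on $\cB$, for each fixed $t\ge t_1$ we have
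\begin{equation}\label{resp}
|{\cal P}-\omega_t(P)|\le C(e^{-t/2}+|h|)\qquad\text{w.h.p.\ under }\PP_{\tilde S-h{\cal P}},
\end{equation}
with $C$ independent of $t$ and $h$.

Taking $h=0$ shows that $\omega_t(P)$ is Cauchy as $t\to\infty$. Its limit $\omega(P)$ is the limit in probability of $\tau P$ under $\PP_{\tilde S}$. In particular, \emph{$\omega$ is $H$-invariant}, because $\tilde S$ is.

For $h\ne0$, (\ref{resp}) shows that the event $|{\cal P}-\omega(P)|\le2C|h|$ carries at least half of the tilted measure for large $N$. Therefore
\[
\big\langle e^{N^2h({\cal P}-\omega(P))}\big\rangle_{\tilde S}\le2e^{2Ch^2N^2}.
\]
Chebyshev's inequality, with small $h$ of either sign, gives (\ref{conc}).

\step{Removing the auxiliary term}
Let $\cN$ be an open neighbourhood of the orbit $O(D)\omega$. By compactness we may shrink it and assume that it is invariant. Then the event
\[
\cE=\{X\in\cB,\ \Delta(q/\eps)\le r,\ \omega_X\notin\cN\}
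\]
is $O(D)$-invariant, and $\PP_{\tilde S}(\cE)\le e^{-cN^2}$ by (\ref{conc}).

For $X\in\cE$, (\ref{slice}) gives a $g_0$ with $U(g_0X)=0$. For $g$ within $N^{-2}$ of $g_0$ we have $N^2U(gX)\le C$, so that $\int e^{-N^2U(gX)}dg\ge cN^{-D^2}$. Using $U\ge0$ and the invariance of $\PP_V$ and $\cE$,
\[
\PP_{\tilde S}(\cE)\ge\big\langle{\bf 1}_\cE\,e^{-N^2U}\big\rangle_V=\Big\langle{\bf 1}_\cE\int e^{-N^2U(gX)}dg\Big\rangle_V\ge cN^{-D^2}\,\PP_V(\cE).
\]
Together with (\ref{tube}), this gives, for some $c=c(\cN)>0$ and large $N$,
\begin{equation}\label{orbit}
\PP_V(X\in\cG,\ \omega_X\notin\cN)\le e^{-cN^2}.
\end{equation}
By (\ref{inG}), $\omega_X$ approaches the orbit of $\omega$ in probability. Its distribution is invariant, and the orbit carries only one invariant probability measure. This proves (ii).

By (ii), (\ref{inG}) and (\ref{tube}), the vector $m=\omega(Q)/\eps$ has $\Delta(m)\le r$. A rotation which fixes $m$ also fixes the unique nearest point $\rho(g)m_0$. Hence
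\[
H\subset{\rm Stab}(\omega)\subset{\rm Stab}(m)\subset gHg^{-1}.
\]
The two outer groups have the same dimension and the same finite number of components, so all four coincide. This proves (i).

\step{The symmetry breaking term}
The polynomial $J=m\cdot Q$ has the property required in (iii), because ${\rm Stab}(m)=H$. Now let $J$ be any polynomial as in (iii). For small $h$, (\ref{tail}) and (\ref{inG}) apply to $V-hJ$.

Let $\cN_0$ be an open neighbourhood of $\omega$. For some $b>0$, the set
\[
\cN=\cN_0\cup\{\omega':\omega'(J)<\omega(J)-2b\}
\]
is a neighbourhood of the whole orbit. By (ii), $\PP_V(\tau J>\omega(J)-b)$ stays bounded away from zero. Since $\tau J$ is bounded on $\cG$, reweighting by $e^{hN^2\tau J}$ and using (\ref{orbit}) gives
\[
\PP_{V-hJ}(X\in\cG,\ \omega_X\notin\cN_0)\le C\big(e^{-hbN^2}+e^{(Ch-c)N^2}\big).
\]
This tends to zero for every sufficiently small $h>0$. The tail bound (\ref{tail}) allows us to pass to expectation values. This proves (iii) and completes the proof of Theorem \ref{T1}.

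\section{Generalization}\label{gen}

In the models above, $T$ differs from the unit matrix by $O(\eps)$. For dimensional reduction one wants a large hierarchy among its eigenvalues $t_1\ge\dots\ge t_D$. The same interaction produces one if it is used with $\eps=1$.

\begin{theorem}\label{T2}
Let $D\ge2$, $\bar t_1\ge\dots\ge\bar t_D\ge0$ and $\eta>0$. There is a confining $O(D)$-invariant polynomial $V$ such that $\max_\mu|t_\mu-\bar t_\mu|<\eta$ w.h.p.\ under $\PP_V$. On the other hand, for every confining polynomial $V$ there is a $c>0$ such that $t_D\ge c$ w.h.p.
\end{theorem}

We now let the $Q_a$ be the components of $\frac12(X_\mu X_\nu+X_\nu X_\mu)$ in an orthonormal basis of symmetric matrices, so that $q=T$. As before, $A=\Phi_X^{2k}Q$. The argument leading to (\ref{inG}) is no longer available. We replace it by a volume estimate, which follows Voiculescu's argument \cite{Voi3} that almost commuting projections lower the free entropy.

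\step{The volume estimate}
For $b>0$, let $\cE_k$ be the set of $X$ with $\|X\|\le4R$ and $\max_a\|A_a-q_a\|_2>b$. We claim that for every $\Lambda$, if $k$ is large enough, then
\begin{equation}\label{super}
\PP_0(\cE_k)\le e^{-\Lambda N^2}\qquad\text{for large }N .
\end{equation}
Constants in this step may depend on $b$, but not on $k$ or $N$.

For $X\in\cE_k$, some $B=A_a-q_a$ has $\tau B=0$, $\|B\|\le C$ and $\|B\|_2>b$. By (\ref{Phigap}) below and the bound $x^{4k}(1-x)\le1/(4k)$ on $[0,1]$, we have $\sum_\mu\|[X_\mu,B]\|_2^2\le C/k$. Let $\beta_i$ be the eigenvalues of $B$, and $\pi_u$ its spectral projection onto $(u,\infty)$. In an eigenbasis of $B$,
\begin{align*}
\int\sum_\mu\|[X_\mu,\pi_u]\|_2^2\,du&=\frac1N\sum_{\mu,i,j}|(X_\mu)_{ij}|^2|\beta_i-\beta_j|\le Ck^{-1/2},\\
\int\tau\pi_u\,(1-\tau\pi_u)\,du&=\frac1{2N^2}\sum_{i,j}|\beta_i-\beta_j|\ge\frac{\|B\|_2^2}{2\|B\|}.
\end{align*}
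Both integrands vanish for $|u|>C$. So some $\pi_u$ has a rank $j$ with $j(N-j)\ge cN^2$, and satisfies $\sum_\mu\|[X_\mu,\pi_u]\|_2^2\le C\gamma^2$, where $\gamma=k^{-1/4}$.

By Szarek's theorem \cite{Sz}, the projections of rank $j$ have a $\gamma$-net in operator norm with at most $(C/\gamma)^{2j(N-j)}$ points. The last inequality thus holds, with a larger $C$, for some $\pi$ in the net. For fixed $\pi$, the variable $N^2\sum_\mu\|[G_\mu,\pi]\|_2^2$ is $\chi^2$ with $2Dj(N-j)$ degrees of freedom. It is at most $C\gamma^2N^2$ with probability at most $(C\gamma)^{2Dj(N-j)}$. Summing over the net and over $j$, and using $D\ge2$, we get $\PP_0(\cE_k)\le N(C\gamma)^{2cN^2}$ for large $k$. This proves (\ref{super}).

\step{Prescribing the eigenvalues}
By rescaling $X$ and slightly moving the target, we may assume $0<\bar t_\mu\le1$. Choose a smooth invariant function $0\le f\le1$ of $T$ which vanishes near ${\rm diag}(\bar t)$ and equals $1$ when $\max_\mu|t_\mu-\bar t_\mu|\ge\eta$. Applying (\ref{ent}) to the tuple $(\bar t_\mu^{\,1/2}G_\mu)_\mu$ gives
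\[
\PP_0\big(\|X\|\le L,\ f(T)=0\big)\ge e^{-C_1N^2}
\]
for some $C_1>0$ and large $N$. Define $W$ by (\ref{W}), with $\eps=1$ and $K=C_1+4$. With $C_f$ depending only on $f$,
\[
|\tau W|\le C_fK,\qquad|\tau W-Kf(T)|\le C_fK\max_a\|A_a-q_a\|_2 .
\]

Take $b=1/(2C_fK)$ and $\Lambda=(C_f+1)K$, and choose $k$ by (\ref{super}). Replace $W$ by an invariant polynomial, as in the Appendix, changing $\tau W$ by at most $\frac12$ for $\|X\|\le5R$. Let $V$ be given by (\ref{V}). Since $|\tau W|_M$ stays bounded as $M\to\infty$, (\ref{tail}) gives $\|X\|\le4R$ w.h.p.\ for large $M$.

Relative to the Gaussian one, the partition function is at least $\frac12e^{-(C_1+2)N^2}$. This is seen by integrating over $\{\|X\|\le L,\ f(T)=0\}\setminus\cE_k$. The set $\{\|X\|\le4R,\ f(T)=1\}$ contributes at most $e^{-(K-1)N^2}$ outside $\cE_k$, and at most the same amount inside it. Its probability is therefore at most $4e^{-N^2}$, which proves the first statement.

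\step{The lower bound}
This is the effect of the Jacobian discussed in \cite{VW}. If $V$ is confining then, after a rescaling, $\tau V\ge\frac12\|X\|_2^2-C$. By Jensen's inequality the partition function is at least $e^{-CN^2}$ times the Gaussian one. Hence $\PP_V\le e^{2CN^2}\PP_0$.

Under $\PP_0$ the matrix $T$ has the Wishart density, proportional to $(\det T)^{(N^2-D-1)/2}e^{-N^2{\rm tr}\,T/2}$. Its rate function at speed $N^2$ is $\frac12\sum_\mu(t_\mu-1-\log t_\mu)$, which diverges as $t_D\to0$. For small $c$ and large $N$ we thus have $\PP_0(t_D\le c)\le e^{-(2C+1)N^2}$. This completes the proof of Theorem \ref{T2}.

\section{Discussion and conclusions}\label{disc}

The stabilizer of a law is always closed, so the list of groups in Theorem \ref{T1} cannot be enlarged. The condition $D\ge2$ cannot be dropped either. The phenomenon found in \cite{VW} for one pattern, on a critical half-line, therefore occurs for every pattern on an open set of polynomial couplings. It requires no complex phase, singular weight or product of traces. What confining polynomials cannot reproduce is the exact vanishing of eigenvalues of $T$, although by Theorem \ref{T2} they come arbitrarily close.

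The mechanism is entropic. The matrices $A_a$ measure a local orientation, and the action is content with different orientations on different blocks. But blocks can keep different orientations under the averaging (\ref{Phi}) only if they almost decouple, and for $D\ge2$ such configurations have very small volume.

The result also bears on the choice of order parameter. For $H=O(d_1)\times\dots\times O(d_j)$ one may take $\ell=2$, since the proof uses only that $m_0$ has stabilizer $H$. The limiting $T$ then has exactly the multiplicities $d_1,\dots,d_j$. If instead $H$ is a proper subgroup acting irreducibly on $\mathbb R^D$, the limiting $T$ is a multiple of the identity although the symmetry is broken. Isotropy of $T$ is thus not sufficient for rotational invariance, even among real single-trace models.

Our polynomials have very high degree, which we have not estimated. We make no claim about purely quartic actions or about the Yang--Mills integrals. Nor have we obtained an exact unbroken group and a large hierarchy in the same model. It would be interesting to do so, and to find the least degree at which a given subgroup appears.

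\appendix
\section{Appendix}

We prove properties 1--4 of Section \ref{model}. Constants $C$ are independent of $k$ and $N$, and we omit the index $a$.

The map $\Phi_X$ fixes the identity, preserves the trace and is a contraction for every $\|\cdot\|_p$. As an operator on $L^2(\tau)$ it equals $\int\cos(\ad_{\theta\cdot X})\,d\sigma$. For $\|X\|\le5R$ we have $\|\ad_{\theta\cdot X}\|\le1$, and $0\le\cos u\le1-u^2/3$ on $[-1,1]$. Therefore
\begin{equation}\label{Phigap}
0\le\Phi_X\le1-\frac{\kappa^2}{3D}\sum_\mu\ad_{X_\mu}^2 .
\end{equation}
If $X$ also satisfies (\ref{gap}) with $\frac1{16}$ in place of $\frac19$, it follows that
\begin{equation}\label{contr}
\|\Phi_XB-\tau B\|_2\le\lambda\|B-\tau B\|_2,\qquad\lambda=1-\frac{\kappa^2}{48D}<1 .
\end{equation}
By the triangle inequality this holds throughout $\cG$ once $2\sqrt D\,\delta\le\frac1{12}$.

\step{Property 1}
Hastings' theorem \cite{Has}, for two independent Haar unitaries, states that the norm of
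\[
B\mapsto\tfrac14\sum_{\mu=1,2}(U_\mu BU_\mu^*+U_\mu^*BU_\mu)
\]
on traceless matrices in $L^2(\tau)$ tends to $\sqrt3/2$ in probability. Hence, uniformly in $B$,
\[
\sum_{\mu=1,2}\|[U_\mu,B]\|_2^2\ge\big((\sqrt3-1)^2-o(1)\big)\|B-\tau B\|_2^2 .
\]
Let $F_{\rm sc}$ be the semicircle distribution function, and $\varphi=e^{2\pi iF_{\rm sc}}$. Couple $U_\mu$ with $G_\mu$ by giving them the same Haar eigenbasis and matching their ordered eigenvalues. The empirical distributions converge to the uniform and semicircle laws, so $\|U_\mu-\varphi(G_\mu)\|\to0$ in probability. Since $\varphi$ is $2$-Lipschitz, a computation in the eigenbasis gives $\|[\varphi(G_\mu),B]\|_2\le2\|[G_\mu,B]\|_2$. As $(\sqrt3-1)/2>\frac13$, (\ref{gap}) holds w.h.p. Also $\|G\|\le L$ w.h.p., by (\ref{HT}).

Passing to the limit in (\ref{contr}), and using $\tau Q(s)=0$, gives $\|\Phi_s^kQ(s)\|_2\le C\lambda^k$. To convert this into a bound on the operator norm we use Bo\.zejko's inequality \cite{Boz,BS}: a polynomial of degree at most $j$ satisfies
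\[
\|P(s)\|\le(j+1)^{3/2}\|P(s)\|_2 .
\]
Expand the $k$ exponentials $e^{i\ad_{\theta\cdot s}}$ in $\Phi_s^kQ(s)$ and keep the terms of total order at most $3k$. The result is a polynomial of degree at most $3k+\ell$. The remainder has norm at most $C\sum_{j>3k}k^j/j!\le Ce^{(e-3)k}$. Consequently
\[
\|\Phi_s^kQ(s)\|\le Ck^{3/2}\big(\lambda^k+e^{(e-3)k}\big)<\frac1{2k}
\]
for large $k$. Since $\Phi_X^kQ(X)$ is a uniform limit of polynomials on norm balls, (\ref{HT}) gives $\|\Phi_G^kQ(G)\|\le1/k$ w.h.p.

\step{Property 2}
For $j\le2k$, $\Phi_X^jQ(X)$ is an average of products of $Q(X)$ with at most $4k$ unitaries $e^{\pm i\theta\cdot X}$. Duhamel's formula and H\"older's inequality give, for $\|X\|\le5R$,
\begin{equation}\label{crude}
\Big\|\frac d{dt}\Phi^jQ\Big\|_p\le Ck\sum_\mu\|Y_\mu\|_p\quad(1\le p\le\infty),\qquad\|\ddot A\|_1\le Ck^2\|Y\|_2^2 .
\end{equation}
With $B=\zeta\cdot A/\eps$, we have
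\begin{equation}\label{der}
\frac d{dt}\tau e^{iB}=i\tau(e^{iB}\dot B),\qquad
\frac{d^2}{dt^2}\tau e^{iB}=i\tau(e^{iB}\ddot B)-\int_0^1\tau\big(e^{iuB}\dot B\,e^{i(1-u)B}\dot B\big)\,du .
\end{equation}
The first formula gives $|\tau\dot W|\le Ck\eps\sum_\mu\|Y_\mu\|_1$. Property 2 follows by duality.

\step{Property 3}
Let $X\in\cG$. Regularity and (\ref{crude}) with $p=\infty$ give $\|\Phi_X^kQ(X)\|\le1/k+Ck\delta$. Hence $\|\Phi_X^jQ(X)\|\le C/k$ for all $j\ge k$. Now
\[
\dot A=\Phi^{2k}\dot Q+\sum_{j=0}^{2k-1}\Phi^{2k-1-j}\,\dot\Phi(\Phi^jQ).
\]
Each $\dot\Phi(\Phi^jQ)$ is traceless, because $\Phi_X$ preserves the trace for every $X$. Its $L^2$ norm is at most $C\|\Phi^jQ\|\,\|Y\|_2$. By (\ref{contr}), the terms with $j<k$ sum to $O(\lambda^k)\|Y\|_2$, and those with $j\ge k$ sum to $O(1/k)\|Y\|_2$. Thus
\begin{equation}\label{fine}
\|A-q\|_2\le C\lambda^{2k},\qquad\|\dot A-\dot q\|_2\le C\|Y\|_2/k .
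\end{equation}

Let $\beta=\zeta\cdot q/\eps$ be the scalar counterpart of $B$. From (\ref{crude}), (\ref{fine}) and $\eps=k^{-4}$,
\begin{gather*}
\|B-\beta\|_2\le C|\zeta|/k,\qquad \eps\|\dot B-\dot\beta\|_2\le C|\zeta|\,\|Y\|_2/k,\qquad\eps|\dot\beta|\le C|\zeta|\,\|Y\|_2,\\
\eps^2\big(\|\ddot B\|_1+|\ddot\beta|\big)\le C|\zeta|\,\|Y\|_2^2/k^2 .
\end{gather*}
The first bound gives $|\tau e^{iB}-e^{i\beta}|\le C|\zeta|/k$. In the integral in (\ref{der}), replace each $\dot B$ by $\dot\beta$, using the Cauchy--Schwarz inequality. The integral becomes $\dot\beta^2\,\tau e^{iB}$, and we then replace $\tau e^{iB}$ by $e^{i\beta}$. This yields
\[
\eps^2\Big|\frac{d^2}{dt^2}\big(\tau e^{iB}-e^{i\beta}\big)\Big|\le C(1+|\zeta|)^3\,\|Y\|_2^2/k .
\]
Integration against $|\hat f|$ gives (\ref{E}).

\step{Property 4}
Fix $k$, and restrict the integral in (\ref{W}) to $|\zeta|\le\Xi$. By (\ref{crude}) and (\ref{der}), the resulting changes in $\tau W$, in its gradient (in operator norm) and in its Hessian tend to zero as $\Xi\to\infty$. This convergence is uniform in $N$ and in $\|X\|\le5R$.

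The restricted integral is a non-commutative power series $\sum_{\sf w}c_{\sf w}X_{\sf w}$ with $\sum_{\sf w}|c_{\sf w}|\varrho^{|{\sf w}|}<\infty$ for every $\varrho$. Indeed these sums are algebra norms, so their finiteness is preserved by exponentials and by integration over compact sets of parameters. Each homogeneous part of the series is self-adjoint and $O(D)$-invariant. On $\|X\|\le5R$, a word of length $j$ contributes at most $C(1+j^2)(5R)^j$ to the value, the gradient and the Hessian. Truncation at a sufficiently high degree therefore changes all three as little as we wish.

\end{document}
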